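\documentclass[a4paper,10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{claim}{Claim}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Dall}{\mathcal{D}_{\mathrm{all}}}
\newcommand{\Dprec}{\mathcal{D}_{\mathrm{prec}}}
\newcommand{\MH}{\mathcal{M}_H}
\newcommand{\step}[1]{\par\smallskip\noindent\underline{Step #1:}}

\begin{document}

\title{Truthful Bandit Mechanisms for Multi-Slot Auctions:\\
Exact Characterization and the Optimal Share of Welfare}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A search engine sells $m$ ad slots to $k$ advertisers for $T$ rounds, charges per click, and must learn the click probabilities as it goes. Das Sarma, Gujar and Narahari studied the deterministic mechanisms that are truthful for every realization of the clicks. They characterized the non-degenerate ones when clicks are unconstrained, and argued that the regret is linear in $T$. We strengthen both results. (1) We characterize all normalized deterministic truthful mechanisms, without assuming non-degeneracy. The same characterization holds under \emph{higher slot click precedence}, a case they left open. (2) We determine how much welfare truthful mechanisms can keep. The best approximation ratio is $(1+o(1))\ln m/\ln\ln m$, so the worst case regret is asymptotically the whole of the optimal welfare. (3) More generally, if the positive click probabilities of each advertiser lie within a factor $H$ of one another, the best ratio is
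\[
(1+o(1))\bigl(1+L(1-H^{-1/L})\bigr),\qquad L=\frac{\ln m}{\ln\ln m},
\]
uniformly in $k$ and $H$. The ratio $1+\ln H$ is achievable for every $m$. The upper bounds are attained by deterministic mechanisms that learn the click probabilities. The lower bounds hold even for universally truthful mechanisms that know them. If slots may not be left empty and $k/m$ is bounded away from $1$, the asymptotic ratio is multiplied by $k/(k-m)$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

In a sponsored search auction, the best assignment of ads to slots depends on two things that the search engine does not know. One is the value of a click to each advertiser, which has to be elicited through bids. The other is the click-through rate (CTR) $\mu_{ij}$ of ad $i$ in slot $j$, which has to be learned by displaying ads. A multi-armed bandit (MAB) mechanism does both. Its \emph{regret} is the welfare it loses relative to the best assignment.

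The most robust incentive guarantee in this setting is that bidding one's value is optimal whatever the others bid and whichever clicks occur. Such a mechanism is called dominant strategy incentive compatible (DSIC), or truthful. The guarantee requires no beliefs about the users and no risk neutrality. With one slot it is compatible with sublinear regret. With several slots it forces linear regret. A linear regret bound, however, does not say whether one percent of the welfare is lost or nearly all of it, and it does not say which mechanism to use. This paper answers both questions.

\subsection{Related Work}

Babaioff, Sharma and Slivkins \cite{BSS} characterized the non-degenerate deterministic truthful mechanisms for one slot by pointwise monotonicity and weak separation, and obtained welfare regret bounds of order $T^{2/3}$. They note that their structural results hold for almost all bids if non-degeneracy is dropped. Devanur and Kakade \cite{DK} obtained bounds of the same order for revenue.

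The closest work is that of Das Sarma, Gujar and Narahari \cite{DGN}, who treat several slots. Their main theorem (Theorem 3.1 there) states that, for unconstrained clicks, a non-degenerate deterministic mechanism is DSIC if and only if it is strongly pointwise monotone and weakly separated and charges the standard payments. They argue informally, for two slots and three agents, that the regret is then linear. Under higher slot click precedence they give weaker necessary conditions, and leave both the characterization and the regret open.

Gatti, Lazaric, Rocco and Trov\`o \cite{GLRT} study the separable and cascade models. They prove linear regret for dominant strategy mechanisms when the slot effects are unknown, and regret $\tilde O(T^{2/3})$ in several other cases. The mechanisms behind their upper bounds move an agent between slots as her bid changes, so they are not truthful for each click realization in the sense of \cite{DGN}. Another line of work asks for truthfulness only in expectation over the mechanism's coins. For one slot this allows regret $\tilde O(\sqrt T)$, as shown by Babaioff, Kleinberg and Slivkins \cite{BKS} for stochastic clicks and by Hu and Simchi-Levi \cite{HS} for adversarial clicks. Wilkens and Sivan \cite{WS} use the same relaxation in multi-slot auctions. Our lower bounds do not apply to this weaker notion. For the notion of \cite{DGN}, we know of no earlier analysis of the optimal approximation ratio.

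Logarithmic losses also occur in auctions with online supply. Babaioff, Blumrosen and Roth \cite{BBR} prove an $\Omega(\log n/\log\log n)$ lower bound for online envy-free mechanisms with $n$ bidders. Feldman, Fusco, Leonardi, Mauras and Reiffenh\"auser \cite{FFLMR} show that prompt truthful matching mechanisms have a ``critical item'' property, and obtain nearly logarithmic lower bounds. Our lower bound is similar in spirit: it uses many scales of values against a mechanism that must commit to one slot for each agent.

\subsection{Our Contributions}

In Section \ref{sec:char} we characterize the normalized deterministic DSIC mechanisms, degenerate or not (Theorem \ref{thm:char}). In each round, each agent is offered one slot at one price per click. Neither depends on her bid, and the price must be known to the mechanism whenever her bid exceeds it. One proof covers both unconstrained clicks and higher slot click precedence. In particular, strong pointwise monotonicity remains necessary for non-degenerate mechanisms under click precedence.

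In Section \ref{sec:regret} we determine the best welfare ratio of DSIC mechanisms as $m\to\infty$, including its leading constant, for every bound $H$ on the spread of an agent's CTRs (Theorem \ref{thm:main}). We also prove that for every $m\ge2$, sublinear regret is possible only if $H=1$. Table \ref{tab:results} compares these results with \cite{DGN}.

\begin{table}[htb]
\centering\small
\begin{tabular}{|l|l|l|}
\hline
 & Das Sarma et al.\ \cite{DGN} & This paper\\
\hline
Unconstrained: characterization & non-degenerate rules & all rules\\
Unconstrained: welfare & linear regret & ratio $(1+o(1))\ln m/\ln\ln m$\\
\hline
Click precedence: characterization & necessary conditions & necessary and sufficient\\
Click precedence: welfare & open & ratio $(1+o(1))\ln m/\ln\ln m$\\
\hline
Fixed spread $H$: welfare & not considered & ratio $\le 1+\ln H$, tight as $m\to\infty$\\
\hline
\end{tabular}
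\caption{Results for normalized DSIC mechanisms. Section \ref{ssec:full} gives the ratios when no slot may be empty.}
\label{tab:results}
\end{table}

Our characterization builds on the idea of \cite{BSS} that a payment cannot depend on an unobserved click. Our mechanisms draw a random CTR cutoff for each agent and run the greedy algorithm on the resulting transversal matroid. This gives the ratio $1+\ln H$. To reach the optimal ratio, we use the bids of a small sample of agents to shorten each remaining agent's list of possible cutoffs. The analysis of the sample adapts the deferred decision argument of Dimitrov and Plaxton \cite{DP} and Korula and P\'al \cite{KP}. The CTRs are learned in an initial exploration phase, as in \cite{BSS,DK}. Section \ref{sec:con} concludes.

\section{System Set up and Notation}
\label{sec:def}

There are $k$ agents and $m\le k$ slots. Agent $i$ has a private value $v_i\ge0$ per click and submits one bid $b_i\in[0,\infty)$ before the first round. In each round $t=1,\dots,T$, the allocation rule $A$ displays a matching of agents to slots. We allow slots to stay empty. The model of \cite{DGN} fills every slot. Our characterization and lower bounds cover that model as a special case, and Section \ref{ssec:full} finds its optimal ratio.

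A \emph{realization} $\rho$ has a bit $\rho_{ij}(t)$ for each agent, slot and round, saying whether the ad would be clicked there. The bit is \emph{observed} if $i$ is displayed in slot $j$ in round $t$. The \emph{history} consists of the displayed matchings and the observed bits. The matching in round $t$ is a function of the bids and the history before round $t$. The payments are functions of the bids and the complete history. All rules are assumed measurable. Table \ref{tab:notation} lists the notation, and we put $\rho_{i0}(t)=\mu_{i0}=0$.

\begin{table}[htb]
\centering\small
\begin{tabular}{|c|l|}
\hline
$s_i(b,\rho,t)$ & Slot of agent $i$ in round $t$, or $0$ if she is not displayed\\
$C_i(b,\rho)$ & Her total number of clicks, $\sum_t\rho_{i,s_i(b,\rho,t)}(t)$\\
$P_i(b,\rho)$ & Her payment; her utility is $v_iC_i-P_i$\\
$\mu_{ij}$ & CTR of agent $i$ in slot $j$\\
$\OPT(b,\mu)$ & Largest weight of a matching under the weights $b_i\mu_{ij}$\\
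$b_{\max}$ & $\max_i b_i$\\
\hline
\end{tabular}
\caption{Notation}
\label{tab:notation}
\end{table}

\subsection{Important Notions and Definitions}

\begin{definition}[Domains]
The unconstrained domain $\Dall$ contains all realizations. The \emph{higher slot click precedence} domain $\Dprec$ of \cite{DGN} contains those with $\rho_{i1}(t)\ge\dots\ge\rho_{im}(t)$ for all $i,t$. Throughout, $\mathcal D$ is either one of the two, and all realizations lie in $\mathcal D$.
\end{definition}

\begin{definition}[Truthfulness]
A deterministic mechanism $(A,P)$ is \emph{DSIC} if $b_i=v_i$ maximizes the utility of $i$ for all $i,v_i,b_{-i}$ and $\rho\in\mathcal D$. It is \emph{normalized} if an agent who bids $0$ pays $0$. A \emph{universally truthful} mechanism is a bid-independent probability distribution over normalized DSIC mechanisms.
\end{definition}

\begin{definition}[Monotonicity and Non-degeneracy]
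The rule $A$ is \emph{clickwise monotone} if $C_i$ is non-decreasing in $b_i$. It is \emph{strongly pointwise monotone} if $s_i(b,\rho,t)=j\ne0$ implies $s_i((x,b_{-i}),\rho,t)=j$ for all $x>b_i$. It is \emph{non-degenerate} if $s_i(b,\rho,t)=j\neq0$ implies $s_i((x,b_{-i}),\rho,t)=j$ for all $x$ in some interval of positive length containing $b_i$.
\end{definition}

\begin{definition}[Offer Rule]
The rule $A$ is an \emph{offer rule} if for all $i,b_{-i},\rho,t$ there are a threshold $\theta=\theta_i(b_{-i},\rho,t)\in[0,\infty]$ and an offered slot $\sigma=\sigma_i(b_{-i},\rho,t)$ such that $s_i((x,b_{-i}),\rho,t)$ equals $\sigma\ne0$ for all $x>\theta$, and equals $0$ for all but finitely many $x\le\theta$. If $\theta=\infty$ we put $\sigma=0$.
\end{definition}

\begin{definition}[Threshold Separated]
An offer rule is \emph{threshold separated} if the following holds. Whenever $\rho,\rho'\in\mathcal D$ differ in a single bit and $\theta_i(b_{-i},\rho,t)<\theta_i(b_{-i},\rho',t)$, that bit is observed under the bids $(x,b_{-i})$ for every $x>\theta_i(b_{-i},\rho,t)$.
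\end{definition}

Here the bit is observed under $\rho$ if and only if it is observed under $\rho'$, since the two runs agree until it is observed.

\begin{definition}[Spread]
For $H\in[1,\infty]$, let $\MH$ be the set of $\mu\in[0,1]^{k\times m}$ such that $\mu_{ij}\le H\mu_{ij'}$ whenever $\mu_{ij'}>0$. This set is compact, and $\mathcal M_\infty$ contains all CTR matrices.
\end{definition}

\begin{definition}[Welfare Ratio]
In a \emph{click model} with CTRs $\mu$, the realization lies in $\mathcal D$ and its rounds are independent and identically distributed with mean $\mu$. The welfare under truthful bids $b$ is
\[
W(b)=\E\sum_i b_iC_i(b,\rho)=\E\sum_t\sum_i b_i\,\mu_{i,s_i(b,\rho,t)},
\]
and the regret is $T\cdot\OPT(b,\mu)-W(b)$. Let $\alpha^*(k,m,H)$ be the infimum of those $\alpha$ for which there are normalized DSIC mechanisms, one for each $T$, with
\begin{equation}\label{eq:ratio}
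W(b)\ \ge\ T\cdot\OPT(b,\mu)/\alpha-o(T)
\end{equation}
uniformly over $b\in[0,1]^k$ and click models with $\mu\in\MH$.
\end{definition}

Thus $1-1/\alpha^*$ is the fraction of the optimal welfare that is lost to regret in the worst case.

\section{Characterization of Truthful MAB Mechanisms}
\label{sec:char}

We use the theorem of Myerson \cite{Myerson} and Archer and Tardos \cite{AT} in the following form. A mechanism is normalized and DSIC if and only if it is clickwise monotone and
\begin{equation}\label{eq:myerson}
P_i(b,\rho)=b_iC_i(b,\rho)-\int_0^{b_i}C_i((x,b_{-i}),\rho)\,dx
\end{equation}
for all $i,b,\rho$. The difficulty is that the right side has to be a function of the history. We begin with a claim that relates this requirement to threshold separation.

\begin{claim}\label{clm:visible}
An offer rule is threshold separated if and only if
\begin{equation}\label{eq:visible}
\min\{b_i,\theta_i(b_{-i},\rho,t)\}=\min\{b_i,\theta_i(b_{-i},\rho',t)\}
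\end{equation}
whenever $\rho$ and $\rho'$ give the same history before round $t$ under the bids $b$.
\end{claim}

\begin{proof}
Assume \eqref{eq:visible}. Let $\rho,\rho'$ differ in one bit and have thresholds $\theta<\theta'$. For $x>\theta$ we have $\min\{x,\theta\}<\min\{x,\theta'\}$. So the histories under $(x,b_{-i})$ differ, and the bit is observed.

Conversely, let the rule be threshold separated, and let $\rho,\rho'$ give the same history before round $t$. Pass from $\rho$ to $\rho'$ by toggling the bits on which they differ, one at a time. This can be done within $\Dprec$ as well, by moving the boundary between the ones and the zeros of a row one slot at a time. The history before round $t$ stays the same throughout. A bit of round $t$ or later does not affect the threshold of round $t$. A toggled bit of an earlier round is unobserved under $b$. If it changes the threshold, then $b_i$ is at most the smaller of the two thresholds. Hence no toggle changes the minimum in \eqref{eq:visible}.
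\end{proof}

\subsection{Unconstrained Clicks and Higher Slot Click Precedence}

\begin{theorem}\label{thm:char}
Let $\mathcal D$ be $\Dall$ or $\Dprec$. A deterministic allocation rule $A$ has a payment rule that makes it normalized and DSIC if and only if $A$ is a clickwise monotone, threshold separated offer rule. The payment rule is then
\begin{equation}\label{eq:pay}
P_i(b,\rho)=\sum_{t=1}^T\min\{b_i,\theta_i(b_{-i},\rho,t)\}\;\rho_{i,s_i(b,\rho,t)}(t).
\end{equation}
For non-degenerate $A$, the condition holds if and only if $A$ is strongly pointwise monotone and threshold separated.
\end{theorem}

\begin{proof}
Step 1 computes the effect of a single click on a payment. Steps 2 and 3 deduce necessity. Step 4 proves the payment formula and sufficiency, and Step 5 treats non-degenerate rules.

\step{1} Let $(A,P)$ be normalized and DSIC. Then $A$ is clickwise monotone and \eqref{eq:myerson} holds. Fix $i,b_{-i},\rho,t$, omit $b_{-i}$ from the notation, and write $s(x)=s_i(x,\rho,t)$. For $h=0,\dots,m$ define $\rho^h$ as follows. It agrees with $\rho$ before round $t$. From round $t$ on, its only nonzero bits are $\rho^h_{ij}(t)=1$ for $1\le j\le h$. Then $\rho^h\in\mathcal D$, and at every bid it gives the same allocations as $\rho$ in rounds $1,\dots,t$. So for $h\ge1$,
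\[
C_i(x,\rho^h)-C_i(x,\rho^{h-1})=\one\{s(x)=h\}.
\]
Both terms on the left are monotone in $x$ with values in $\{0,\dots,T\}$. Hence $s$ is a step function with finitely many pieces. Let $w_h(x)$ be the Lebesgue measure of $\{y\in[0,x]:s(y)=h\}$. By \eqref{eq:myerson},
\begin{equation}\label{eq:diff}
P_i(x,\rho^h)-P_i(x,\rho^{h-1})=x\,\one\{s(x)=h\}-w_h(x).
\end{equation}

\step{2} The realizations $\rho^h$ and $\rho^{h-1}$ differ only in the bit $(i,h,t)$. If $s(x)\ne h$, this bit is unobserved at the bid $x$, and the left side of \eqref{eq:diff} is zero. Therefore
\begin{equation}\label{eq:key}
w_h(x)>0\quad\Longrightarrow\quad s(x)=h .
\end{equation}
Let $\theta=\sup\{x:\sum_{h\ge1}w_h(x)=0\}$. The step function $s$ vanishes at almost every $x\le\theta$, hence at all but finitely many. If $x>\theta$, then $w_h(x)>0$ for some $h\ge1$, and \eqref{eq:key} gives $s=h$ on $[x,\infty)$. So $s$ is a nonzero constant on $(\theta,\infty)$, and $A$ is an offer rule.

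\step{3} We verify \eqref{eq:visible}. Let $\rho,\rho'$ give the same history before round $t$ under $b$. Then $s_i(b,\rho,t)=s_i(b,\rho',t)=h$ for some $h$. If $h=0$, both thresholds are at least $b_i$, and \eqref{eq:visible} holds. If $h\ge1$, then \eqref{eq:key} gives $w_{h'}(b_i)=0$ for all slots $h'\neq h$, so $w_h(b_i)=b_i-\min\{b_i,\theta\}$. Now \eqref{eq:diff} reads
\[
P_i(b,\rho^h)-P_i(b,\rho^{h-1})=\min\{b_i,\theta_i(b_{-i},\rho,t)\},
\]
and the same identity holds for $\rho'$. For each $g$, the realizations $\rho^g$ and $(\rho')^g$ give the same complete history under $b$, and hence the same payment. This proves \eqref{eq:visible}. By Claim \ref{clm:visible}, $A$ is threshold separated.

\step{4} For any offer rule, a round with offer $(\sigma,\theta)$ contributes
\[
b_i\,\rho_{i,s_i(b,\rho,t)}(t)-\max\{b_i-\theta,0\}\,\rho_{i\sigma}(t)
\]
to the right side of \eqref{eq:myerson}. Since $s_i(b,\rho,t)=\sigma$ when $b_i>\theta$, this equals the corresponding term of \eqref{eq:pay}. If $A$ is threshold separated, Claim \ref{clm:visible} shows that \eqref{eq:pay} is a function of the bids and the history, so it is a valid payment rule. If $A$ is also clickwise monotone, the resulting mechanism is normalized and DSIC.

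\step{5} A strongly pointwise monotone rule is clearly a clickwise monotone offer rule. Conversely, let $A$ be a non-degenerate offer rule and let $s(x)=j\ne0$. Then $s=j$ on an interval of positive length containing $x$. Only finitely many points of this interval are at most $\theta$. Hence $x\ge\theta$ and $j=\sigma$, so every higher bid also receives slot $j$.
\end{proof}

\subsubsection*{Implications of the Characterization}

Under click precedence, moving an agent to a higher slot never costs her a click. For this reason it is suggested in \cite{DGN} that strong pointwise monotonicity may be unnecessary there. Step 2 shows why it is still needed. A click in the higher slot does not reveal whether there would have been a click in the lower one, and the payment would depend on the answer.

Threshold separation takes the place of weak separation. As in \cite{BSS}, it asks that a relevant bit remain \emph{observed} at higher bids. Read literally, the definition in \cite{DGN} asks that it remain \emph{influential}, which is not necessary. For example, display agent 2 in slot 1 in round 1. In round 2 give that slot to agent 1 if $b_1\ge1+\rho_{21}(1)$, and to agent 2 otherwise. This rule satisfies Theorem \ref{thm:char}, but the bit influences the allocation at $b_1=3/2$ and not at $b_1=3$.

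The exceptional bids in the definition of an offer rule do occur. Let $T=2$ and reserve a slot for one agent. At bids below 1, never display her. At the bid 1, display her in round 2 only. At bids above 1, display her until she is clicked. With a price of 1 per click this is DSIC, although it is not strongly pointwise monotone.

\section{Regret Analysis}
\label{sec:regret}

For $L>0$ define
\[
\varphi(L,H)=1+L\bigl(1-H^{-1/L}\bigr),\qquad \varphi(L,\infty)=1+L,\qquad L_m=\frac{\ln m}{\ln\ln m}.
\]
The function $L(1-H^{-1/L})$ is non-decreasing in $L$, and $1-H^{-1/L}$ is non-increasing. Together with $x-x^2/2\le1-e^{-x}\le x$ for $x\ge0$, this gives
\begin{align}
&\varphi(L,H)\le\varphi(L',H)\le (L'/L)\,\varphi(L,H) &&(L\le L'),\label{eq:phi1}\\
&\Bigl(1-\frac{\ln H}{2L}\Bigr)(1+\ln H)\le\varphi(L,H)\le1+\ln H &&(H<\infty).\label{eq:phi2}
\end{align}

\begin{theorem}\label{thm:main}
Let $\mathcal D$ be $\Dall$ or $\Dprec$.
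\begin{enumerate}
\item[(a)] As $m\to\infty$, uniformly in $k\ge m$ and $H\in[1,\infty]$,
\[
\alpha^*(k,m,H)=(1+o(1))\,\varphi(L_m,H).
\]
In particular $\alpha^*(k,m,\infty)=(1+o(1))\ln m/\ln\ln m$, and $\alpha^*(k,m,H)\to1+\ln H$ for fixed finite $H$.
\item[(b)] For all $k\ge m\ge2$ we have $\alpha^*(k,m,H)\le\min\{m,1+\ln H\}$. If $H>1$, then $\alpha^*(k,m,H)>1$.
\end{enumerate}
The upper bounds are attained by deterministic mechanisms, for all bids, with additive loss $O(b_{\max}(km)^2T^{2/3})$ in \eqref{eq:ratio}. The lower bounds hold also for universally truthful mechanisms that know $\mu$, and for CTRs of the form $\mu_{ij}=\beta_j$ with $\beta_1\ge\dots\ge\beta_m$.
\end{theorem}

Section \ref{ssec:lower} proves the lower bounds. Section \ref{ssec:known} constructs randomized one-round rules for known CTRs. Section \ref{ssec:unknown} removes both the randomness and the knowledge of the CTRs.

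\subsection{Lower Bounds}
\label{ssec:lower}

Any CTRs $\mu_{ij}=\beta_j$ with non-increasing $\beta_j$ arise from a click model in $\Dprec\subseteq\Dall$: take $\rho_{ij}(t)=\one\{U_i(t)\le\beta_j\}$ with independent uniform $U_i(t)\in[0,1]$.

We use one consequence of Theorem \ref{thm:char}. Suppose that $b_i$ has no atoms and is independent of the other bids, the realization and the mechanism's coins. Then in each round,
\begin{equation}\label{eq:oblivious}
\sigma_i\text{ is independent of }b_i,\quad\text{and}\quad s_i\in\{0,\sigma_i\}\text{ almost surely.}
\end{equation}

\begin{proposition}\label{prop:lower}
Let $L\ge1$ and $\Lambda\ge2$ be integers with $2\Lambda^{L+1}\le m$, and let $1\le\gamma\le\Lambda$ satisfy $\gamma^L\le H$. Then
\[
\alpha^*(k,m,H)\ \ge\ \Bigl(1-\frac1{2\sqrt\Lambda}\Bigr)\frac{1+L(1-1/\gamma)}{1+L(\gamma-1)/\Lambda}.
\]
\end{proposition}

\begin{proof}
Step 1 constructs CTRs and random bids. Step 2 bounds the optimum from below, and Step 3 bounds the welfare from above.

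\step{1} For $\ell=0,\dots,L$, form a group of $n_\ell=\Lambda^{\ell+1}$ slots with CTR $\gamma^{-\ell}$. These groups use $m_0\le2\Lambda^{L+1}\le m$ slots. The other slots have CTR $0$. Define values by
\[
n_0u_0=1,\qquad n_\ell u_\ell=\gamma^\ell-\gamma^{\ell-1}\quad(1\le\ell\le L),\qquad u_{L+1}=0 .
\]
Since $\gamma\le\Lambda$, we have $1/2\ge u_0\ge u_1\ge\dots\ge u_{L+1}$. Each agent independently draws a level $\ell_i$, equal to $\ell\le L$ with probability $n_\ell/k$ and to $L+1$ otherwise. She bids $u_{\ell_i}+\xi_i$, where the $\xi_i$ are independent and uniform on $[0,\eta]$, with $0<\eta\le1/2$.

\step{2} The number $Y_\ell$ of agents of level $\ell\le L$ has mean $n_\ell$ and variance at most $n_\ell$. So
\[
\E\min\{Y_\ell,n_\ell\}=n_\ell-\tfrac12\E|Y_\ell-n_\ell|\ge n_\ell-\tfrac12\sqrt{n_\ell}.
\]
Placing agents of level $\ell$ in group $\ell$ gives
\[
\E\,\OPT\ \ge\ \Bigl(1-\frac1{2\sqrt\Lambda}\Bigr)\sum_{\ell=0}^L\gamma^{-\ell}n_\ell u_\ell
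=\Bigl(1-\frac1{2\sqrt\Lambda}\Bigr)\bigl(1+L(1-1/\gamma)\bigr).
\]

\step{3} Fix a universally truthful mechanism and a round. The terms $\xi_i$ contribute at most $m\eta$ to its welfare. Call an agent displayed in group $g$ \emph{low} if $\ell_i>g$, and \emph{high} otherwise. The values $u_{\ell_i}$ of the low agents contribute at most
\[
\sum_{g=0}^L n_g\gamma^{-g}u_{g+1}=L(\gamma-1)/\Lambda .
\]
Now condition on $\sigma_i$ lying in group $g$. By \eqref{eq:oblivious}, the expected contribution of $u_{\ell_i}$ when $i$ is high is at most
\[
\gamma^{-g}\sum_{\ell=0}^g\frac{n_\ell}{k}\,u_\ell=\frac1k ,
\]
whatever $g$ is. If $\sigma_i$ lies in no group, she contributes nothing. Let $Z\le k$ be the number of agents whose offered slot lies in some group. The expected welfare of the round is at most
\begin{equation}\label{eq:round}
\E Z/k+L(\gamma-1)/\Lambda+m\eta .
\end{equation}
To finish, average \eqref{eq:ratio} over the bids, let $T\to\infty$, and then let $\eta\to0$.
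\end{proof}

For the lower bound in Theorem \ref{thm:main}(a), take
\begin{equation}\label{eq:params}
\Lambda=\lceil\ln m\rceil,\qquad L=\lfloor\ln m/\ln\Lambda\rfloor-2,\qquad\gamma=\min\{H^{1/L},\sqrt{\ln\ln m}\}.
\end{equation}
Then $2\Lambda^{L+1}\le2m/\Lambda$, $L=(1+o(1))L_m$ and $L\gamma/\Lambda=o(1)$. Also
\[
1-1/\gamma\ge\bigl(1-1/\sqrt{\ln\ln m}\bigr)(1-H^{-1/L}).
\]
Proposition \ref{prop:lower} and \eqref{eq:phi1} give $\alpha^*\ge(1-o(1))\varphi(L_m,H)$, with an error term that depends only on $m$.

The next proposition gives the lower bound in part (b).

\begin{proposition}\label{prop:two}
If $k\ge m\ge2$, $0<\beta<1$ and $\beta\ge1/H$, then $\alpha^*(k,m,H)\ge1+\beta(1-\beta)/(1+\beta)$.
\end{proposition}

\begin{proof}
Let the slots have CTRs $1,\beta,0,\dots,0$, and let agents $3,\dots,k$ bid $0$. Fix a small $\eta>0$, and let $X_1,X_2$ be independent and uniform on $[1-\eta,1]$. Choose a round and an agent $i\in\{1,2\}$ uniformly at random. Let $q$ be the probability that $\sigma_i=2$ when the other agent bids $\eta X_{3-i}$.

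Under the bids $(\eta X_1,\eta X_2)$, the optimum is at least $\eta(1-\eta)(1+\beta)$. By \eqref{eq:oblivious}, the expected welfare per round is at most $\eta(1+2\beta q)$. If instead the random agent $i$ bids $X_i$, the optimum is at least $1-\eta$, and the expected welfare per round is at most $1-(1-\beta)q+\eta$. So \eqref{eq:ratio} implies, as $T\to\infty$,
\[
1+2\beta q\ge\frac{(1-\eta)(1+\beta)}{\alpha}-o(1),\qquad
1-(1-\beta)q+\eta\ge\frac{1-\eta}{\alpha}-o(1).
\]
Adding these with weights $1-\beta$ and $2\beta$ eliminates $q$. Letting $T\to\infty$ and then $\eta\to0$ gives $\alpha\ge(1+2\beta-\beta^2)/(1+\beta)$.
\end{proof}

\subsection{When CTRs are Known}
\label{ssec:known}

Fix $\mu\in\MH$. A \emph{one-round rule} maps bids to a matching, and its welfare is the weight of that matching under $b_i\mu_{ij}$. A \emph{lottery} is a bid-independent distribution over strongly pointwise monotone one-round rules.

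\begin{definition}[Cutoff Rule]
Given cutoffs $c\in[0,1]^k$, join agent $i$ to slot $j$ if $\mu_{ij}\ge c_i>0$. A set of agents is \emph{matchable} if some matching in this graph covers it. The cutoff rule examines the agents in decreasing order of $b_ic_i$, with ties broken by index. It keeps an agent if the kept set remains matchable. It then displays the lexicographically first matching in the graph that covers exactly the kept set.
\end{definition}

\begin{claim}\label{clm:cutoff}
For fixed $c$, the cutoff rule is strongly pointwise monotone. Its welfare is at least $\sum_{i\in I}b_ic_i$ for every matchable set $I$.
\end{claim}

\begin{proof}
The matchable sets form a transversal matroid. In a matroid the greedy algorithm finds an independent set of maximum weight, and this set is unique if the weights are positive and distinct \cite{Oxley}. A kept agent receives CTR at least $c_i$, which gives the welfare bound.

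Suppose $i$ is kept and raises her bid. She can only move earlier in the order. Choose distinct positive weights that induce the old order, and raise the weight of $i$ so that they induce the new one. The old kept set contains $i$, so it remains the unique maximum. Hence the kept set and the displayed matching are unchanged.
\end{proof}

\begin{definition}[Ladder]
Let $L\ge1$ be an integer and $\alpha=\varphi(L,H)$. An \emph{$L$-ladder} is a list of \emph{rungs} $a_1>\dots>a_d>0$ with $d\le L+1$ and $a_1\le Ha_d$. It may be empty. Put $a_{d+1}=0$. A \emph{draw} from the ladder equals $a_p$ with probability $(1-a_{p+1}/a_p)/\alpha$ for $p=1,\dots,d$, and equals $0$ otherwise.
\end{definition}

\begin{claim}\label{clm:ladder}
These probabilities sum to at most $1$. For a draw $c$, any rung $a$ and any $0<\varepsilon<1$,
\[
\E[c\,\one\{c\le a\}]=\frac a\alpha,\qquad
\E[c\,\one\{\varepsilon a\le c\le a\}]\ge\frac{(1-\varepsilon)a}{\alpha},\qquad
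\Pr[\varepsilon a\le c\le a]\le\frac1{\varepsilon\alpha}.
\]
\end{claim}

\begin{proof}
Pad the ratios $a_{p+1}/a_p$, $p<d$, with ones to obtain $L$ numbers. Their product is at least $1/H$, so their sum is at least $LH^{-1/L}$ by the arithmetic-geometric mean inequality. Hence $\sum_{p\le d}(1-a_{p+1}/a_p)\le\alpha$. The first identity follows by telescoping, since $a_p\Pr[c=a_p]=(a_p-a_{p+1})/\alpha$. Applied to the largest rung below $\varepsilon a$, if there is one, it gives $\E[c\,\one\{c<\varepsilon a\}]\le\varepsilon a/\alpha$. This proves the second statement. The third follows from the first by Markov's inequality.
\end{proof}

In the \emph{simple lottery}, each agent draws her cutoff from the $(m-1)$-ladder of distinct positive entries in her row of $\mu$. The cutoff rule is then run.

\begin{proposition}\label{prop:simple}
For $m\ge2$ and all bids, the simple lottery has expected welfare at least $\OPT/\varphi(m-1,H)$. Moreover $\varphi(m-1,H)\le\min\{m,1+\ln H\}$.
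\end{proposition}

\begin{proof}
Fix an optimal matching, in which agent $i$ has slot $j_i$. The set of agents with $0<c_i\le\mu_{ij_i}$ is matchable. By Claims \ref{clm:cutoff} and \ref{clm:ladder}, the expected welfare is at least $\sum_ib_i\mu_{ij_i}/\varphi(m-1,H)$. The last statement follows from \eqref{eq:phi2} and $\varphi(L,H)\le1+L$.
\end{proof}

When $H$ is large we need shorter ladders. Which rungs matter depends on the competition for the slots, and we estimate this from a sample. The \emph{sampled lottery} has parameters $\lambda>1$, $0<\delta<1$ and an integer $L$ with $\lambda^{L-1}\ge m$. It works as follows.

\begin{enumerate}
\item Put each agent in the sample $S$ independently with probability $\delta$. Initially all slots are \emph{free}.
\item Scan the levels $z\in\mathbb Z$ in decreasing order, and within each level scan the agents by index. At step $(z,i)$, let $j_{iz}$ be the free slot with the largest $\mu_{ij}$, with ties broken by index, and let $a_{iz}$ be its CTR. If no slot is free, let $a_{iz}=0$. Agent $i$ \emph{qualifies} at the first step $(z,i)$ with $b_ia_{iz}\ge\lambda^z$. If $i\in S$, she then \emph{occupies} $j_{iz}$, which ceases to be free.
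\item If the first occupation occurs at level $z_0$, stop after level $z_0-L+1$. If there is no occupation, the scan covers all levels and every slot stays free.
\item Set $c_i=0$ for $i\in S$. Each $i\notin S$ independently draws $c_i$ from the $L$-ladder of the distinct positive values $a_{iz}$ met in the scan. Run the cutoff rule on all $m$ slots, including the occupied ones.
\end{enumerate}

Until the first occupation, $a_{iz}=\max_j\mu_{ij}$. So each agent has at most $L+1$ rungs, all of them entries of her row, and they do form an $L$-ladder.

The random seed consists of $S$ and one uniform number per agent, used for her draw. Fix the seed. Agents in $S$ are never displayed, and the cutoffs depend only on their bids. By Claim \ref{clm:cutoff}, the resulting rule is strongly pointwise monotone.

\begin{proposition}\label{prop:sampled}
Let $\alpha=\varphi(L,H)$, let $0<\varepsilon<1$, and let $r$ be an integer with $1\le r\le\varepsilon\alpha$. For all bids, the expected welfare of the sampled lottery is at least
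\[
(1-\varepsilon)\Bigl(1-\frac r{\varepsilon\alpha}\Bigr)\,
\frac{1-\delta-\lambda(1-\delta)^r/\delta}{1+(\lambda+1)\delta}\cdot\frac{\OPT}{\alpha}.
\]
\end{proposition}

\begin{proof}
We may assume that the numerator $1-\delta-\lambda(1-\delta)^r/\delta$ is positive. If $i$ qualifies at level $z$, call her a \emph{candidate} for the slot $j_{iz}$ and put $g_i=b_ia_{iz}$. If she never qualifies, put $g_i=0$. Let $G=\E\sum_ig_i$. Step 1 shows that $G$ is at least nearly $\OPT$. Step 2 shows that most of $G$ comes from the first $r$ candidates for each slot. Step 3 shows that these candidates rarely compete after the draws.

A candidate at level $z$ did not qualify at level $z+1$, and $a_{iz}\le a_{i,z+1}$. Hence
\begin{equation}\label{eq:level}
\lambda^z\le g_i<\lambda^{z+1}.
\end{equation}
The scan does not use whether $i\in S$ until $i$ qualifies. We may therefore toss her coin at that moment, after $g_i$ is determined. It follows that
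\begin{equation}\label{eq:deferred}
\E\sum_{i\in S}g_i=\delta G .
\end{equation}

\step{1} Fix $S$ and an optimal matching. Consider one of its edges $(i,j)$ with weight $w=b_i\mu_{ij}>0$, and let $z=\lfloor\log_\lambda w\rfloor$. There are three cases.
\begin{itemize}
\item The scan stops before level $z$. Then $w<\lambda^{z_0-L+1}\le\lambda^{z_0}/m$. All such edges together weigh at most $\lambda^{z_0}\le\sum_{i'\in S}g_{i'}$.
\item Slot $j$ is free at step $(z,i)$. Then $b_ia_{iz}\ge w\ge\lambda^z$. So $i$ qualifies at this step or earlier, and $g_i\ge w$.
\item Slot $j$ was occupied before step $(z,i)$ by some $i'\in S$. Then $w<\lambda^{z+1}\le\lambda g_{i'}$. Different slots have different occupants.
\end{itemize}
Summing gives $\OPT\le\sum_ig_i+(\lambda+1)\sum_{i\in S}g_i$. By \eqref{eq:deferred},
\begin{equation}\label{eq:s1}
\OPT\le\bigl(1+(\lambda+1)\delta\bigr)G .
\end{equation}

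\step{2} Fix a slot. Condition on the scan up to the moment when its first candidate $i$ qualifies, before her coin is tossed. The slot has a $p$-th candidate only if its first $p-1$ candidates are outside $S$. This has conditional probability at most $(1-\delta)^{p-1}$. By \eqref{eq:level}, every later candidate $i'$ has $g_{i'}<\lambda g_i$. So the expected sum of $g_{i'}$ over the candidates after the $r$-th is at most $\lambda g_i(1-\delta)^r/\delta$.

Let $Q$ be the set of agents outside $S$ who are among the first $r$ candidates for some slot. Summing over the slots and using \eqref{eq:deferred},
\begin{equation}\label{eq:s2}
\E\sum_{i\in Q}g_i\ \ge\ \bigl(1-\delta-\lambda(1-\delta)^r/\delta\bigr)G .
\end{equation}

\step{3} Condition on $S$. For $i\in Q$, let $\bar a_i=g_i/b_i$ be the rung at which she qualified, and call her \emph{active} if $\varepsilon\bar a_i\le c_i\le\bar a_i$. Let $I$ consist of the active agents in $Q$ for whose slot no other candidate in $Q$ is active. Each agent in $I$ is joined to the slot for which she is a candidate, and these slots are distinct. So $I$ is matchable. The draws are independent, and Claim \ref{clm:ladder} with a union bound gives
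\[
\E\Bigl[\sum_{i\in I}b_ic_i\Bigm|S\Bigr]\ \ge\ \Bigl(1-\frac r{\varepsilon\alpha}\Bigr)\frac{1-\varepsilon}{\alpha}\sum_{i\in Q}g_i .
\]
Claim \ref{clm:cutoff}, \eqref{eq:s1} and \eqref{eq:s2} complete the proof.
\end{proof}

\begin{proposition}\label{prop:static}
For every $\mu\in\MH$, one of the two lotteries has expected welfare at least $(1-o(1))\OPT/\varphi(L_m,H)$ for all bids. The error term depends only on $m$.
\end{proposition}

\begin{proof}
Let $m$ be large and $y=\ln\ln m$. If $\ln H\le L_m/y$, then \eqref{eq:phi2} gives $\varphi(L_m,H)\ge(1-\frac1{2y})(1+\ln H)$, and the simple lottery suffices. Otherwise use the sampled lottery with
\[
\varepsilon=\frac1y,\qquad\delta=\frac{y^5}{\ln m},\qquad\lambda=\frac{\ln m}{y^6},\qquad
r=\Bigl\lceil\frac{3y}\delta\Bigr\rceil,\qquad L=1+\Bigl\lceil\frac{\ln m}{\ln\lambda}\Bigr\rceil .
\]
Here $L_m\le L=(1+o(1))L_m$. By \eqref{eq:phi1}, $\alpha=(1+o(1))\varphi(L_m,H)$ and
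\[
\alpha\ge L_m(1-e^{-1/y})\ge\frac{\ln m}{2y^2}.
\]
Since $r=O(\ln m/y^4)$, we get $r/(\varepsilon\alpha)=O(1/y)$. Also $(\lambda+1)\delta=O(1/y)$ and $\lambda(1-\delta)^r/\delta\le(\ln m)^2e^{-3y}=1/\ln m$. Now apply Proposition \ref{prop:sampled}.
\end{proof}

\subsection{When CTRs are Unknown}
\label{ssec:unknown}

A deterministic mechanism can imitate a lottery by using different seeds in different rounds. The seeds may not depend on the bids, so one list of seeds has to work for all bids.

\begin{claim}\label{clm:seeds}
Fix $\mu\in\MH$ and a lottery from Proposition \ref{prop:simple} or \ref{prop:static}. For every $N\ge1$ there are $N$ seeds such that, for all $b$, the average welfare of their rules is within $O(b_{\max}(km)^2/\sqrt N)$ of the expected welfare of the lottery.
\end{claim}

\begin{proof}
Let the \emph{type} of $b$ record the order, with ties, of the number $0$ and the $km$ numbers $b_i\mu_{ij}$. For the sampled lottery, let it also record
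\[
\min\{L,\ \lfloor\log_\lambda x\rfloor-\lfloor\log_\lambda x'\rfloor\}
\]
for every two consecutive positive values $x>x'$ in this order. These determine the same quantity for all pairs of positive values. Since $L\le m$ for large $m$, there are at most $(km+1)^{km}(m+1)^{km}$ types.

For a fixed seed, the displayed matching depends only on the type. Indeed, $z_0$ is the level of the largest positive $b_i\mu_{ij}$ with $i\in S$, if there is one. Each occupation is decided by whether some number $b_i\mu_{ij}$ lies within a given number, less than $L$, of levels of $z_0$. So the type determines the ladders and the cutoffs. Each positive cutoff is an entry of the agent's row, so the type also determines the order of the numbers $b_ic_i$.

Draw $N$ independent seeds. Apply Hoeffding's inequality, with a union bound over all types and all pairs $(i,j)$. With positive probability, every frequency with which $i$ is displayed in slot $j$ is within $O(\sqrt{km\ln(2km)/N})=O(km/\sqrt N)$ of its probability. Multiply by $b_i\mu_{ij}\le b_{\max}$ and sum over the $km$ pairs.
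\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The lower bounds were proved in Section \ref{ssec:lower}. Let $\alpha\ge1$ be the ratio guaranteed by Proposition \ref{prop:static} for part (a), or by Proposition \ref{prop:simple} for part (b). We define the mechanism, check that it is truthful, and bound its welfare.

\step{1} Let $n=\lceil T^{2/3}\rceil$. In each round $t\le\min\{T,kn\}$, give slot $j$ to the agent congruent to $j+t$ modulo $k$. If $T\le kn$, the whole optimum $T\cdot\OPT\le kmn\,b_{\max}$ is within the allowed additive loss. So assume $N=T-kn\ge1$. Each pair $(i,j)$ has then been displayed $n$ times. Let $\hat\mu$ be the matrix of empirical CTRs. Let $\tilde\mu$ be a point of $\MH$ nearest to $\hat\mu$ in the maximum norm, chosen by a fixed rule. In the remaining $N$ rounds, run the rules that Claim \ref{clm:seeds} provides for $\tilde\mu$, one per round. Charge \eqref{eq:pay}.

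\step{2} For every realization, $\tilde\mu$ is independent of the bids. So the allocation rule is strongly pointwise monotone. The thresholds depend on $\rho$ only through the bits observed in the first $kn$ rounds, and these bits are observed under all bids. So the rule is threshold separated. By Theorem \ref{thm:char} the mechanism is normalized and DSIC.

\step{3} Let $\Delta=\max_{i,j}|\tilde\mu_{ij}-\mu_{ij}|$. Since $\mu\in\MH$, we have $\Delta\le2\max_{i,j}|\hat\mu_{ij}-\mu_{ij}|$. Hoeffding's inequality gives $\E\Delta=O(\sqrt{\ln(2km)/n})$. Replacing $\tilde\mu$ by $\mu$ changes the weight of any matching by at most $m\Delta b_{\max}$. Hence
\[
W(b)\ \ge\ \frac{N\cdot\OPT(b,\mu)}\alpha-2Nm\,b_{\max}\E\Delta-O\bigl(b_{\max}(km)^2\sqrt N\bigr).
\]
Finally, $(T-N)\OPT\le kmn\,b_{\max}$. All three losses are $O(b_{\max}(km)^2T^{2/3})$.
\end{proof}

\subsection{When Every Slot Must be Filled}
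\label{ssec:full}

Define $\alpha^*_{\mathrm{full}}$ like $\alpha^*$, but for mechanisms that fill all $m$ slots in every round, as in \cite{DGN}. Clearly $\alpha^*_{\mathrm{full}}\ge\alpha^*$.

\begin{theorem}\label{thm:full}
For $k>m$, the upper bounds of Theorem \ref{thm:main} hold for $\alpha^*_{\mathrm{full}}$ after multiplication by $k/(k-m)$. For each fixed $\kappa>1$, as $m\to\infty$, uniformly in $k\ge\kappa m$ and $H\in[1,\infty]$,
\[
\alpha^*_{\mathrm{full}}(k,m,H)=(1+o(1))\,\frac k{k-m}\,\varphi(L_m,H).
\]
\end{theorem}

\begin{proof}
For the upper bounds, add to the seed a uniformly random list $f_1,\dots,f_m$ of distinct agents. Replace their rows of the CTR matrix by zeros and run the lottery. Then put $f_j$ in slot $j$ if that slot is empty. The bids of these agents have no effect on the matching, so the rule is still strongly pointwise monotone. Each edge of an optimal matching survives with probability $(k-m)/k$, so the guarantee is multiplied by this factor. The type of $b$ still determines the matching for each seed, and the exploration rounds fill all slots. Hence Section \ref{ssec:unknown} applies unchanged.

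For the lower bound, use the proof of Proposition \ref{prop:lower} with the parameters \eqref{eq:params}. In every round, $m-m_0$ agents are displayed in slots of CTR $0$. By \eqref{eq:oblivious}, these are almost surely their offered slots, so $Z\le k-m+m_0$. Since $m_0\le2m/\Lambda$, the bound \eqref{eq:round} becomes $(k-m)/k+o(1)$ as $\eta\to0$. This is $(1+o(1))(k-m)/k$, because $(k-m)/k\ge1-1/\kappa$.
\end{proof}

\section{Conclusion}
\label{sec:con}

Apart from finitely many exceptional bids, a normalized mechanism that is truthful for every click realization must choose each agent's slot without looking at her bid. Click precedence does not lift this restriction. Its cost is a factor $(1+o(1))\ln m/\ln\ln m$ in welfare for arbitrary CTRs, and at most $1+\ln H$ when their spread is $H$. Neither knowledge of the CTRs nor randomization over truthful mechanisms improves the asymptotic ratio.

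Three questions remain. The error term in Theorem \ref{thm:main}(a) decays slowly, and we do not know the exact ratio for small $m$. We have not determined the ratio when all slots must be filled and $k/m\to1$. Finally, the seeds in Claim \ref{clm:seeds} come from a probabilistic argument, and an efficient deterministic construction would be useful.

\end{document}
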